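# Minimax Optimal Forecast Aggregation with Unknown States and Known Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bayesian experts forecast a binary outcome from conditionally independent signals about a latent state. The state is the probability of the outcome, and the aggregator does not know which two values it can take. Chen, Peng and Tang (2026) bound the minimax regret of this problem under several assumptions on what the aggregator knows, with upper bounds obtained by numerical search. When she knows each expert's marginal forecast distribution, they place the regret between $0.022542$ and $0.022763$. We prove that it equals $(5\sqrt5-11)/8$. The optimal rule has a closed form, and the proof is analytic. We also show that their guarantees and ours hold on arbitrary state spaces when each signal is generated from a monotone binary cue. For an aggregator who sees only the reports, we show that their lower bound $31/1326$ is not tight, but we do not reduce their upper bound $0.025512$.

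## 1 Introduction

A lender obtains two estimates of the probability that a borrower will default. Neither scoring agency observes the default itself. Each sees evidence about the borrower's financial condition, which in turn sets the risk. The lender may have seen enough scores to know how often each agency reports each number. This does not tell her how risky a sound or a distressed borrower is, and the right way to combine the scores depends on those two risks.

Chen, Peng and Tang [CPT26] model this situation by making the state values unknown in the robust aggregation problem of Arieli, Babichenko and Smorodinsky [ABS18]. Their main result is that pooling forecasts in log-odds is nearly minimax optimal in three regimes: known state values, unknown state values, and unknown state values with known marginal forecast distributions. For conditionally independent signals, each regime is left with a gap, and each upper bound rests on numerical maximization.

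### 1.1 Our Contributions

Throughout, write
$$R^*=\frac{5\sqrt5-11}{8}\approx0.022542 .$$

Our main result makes the third guarantee exact. With known marginals, an explicit rule has regret at most $R^*$ (Theorem 3.2), which matches the lower bound of [CPT26]. The rule averages the Bayesian posteriors of two extreme state spaces. It uses three features of the marginals: their common mean and the lowest and highest possible reports. The rule of [CPT26] uses only the mean, and we leave open whether the mean alone suffices for $R^*$.

Our second result relaxes the assumption of two states. We define a class of structures with arbitrary state spaces that contains every two-state conditionally independent structure. Every rule has the same worst-case regret on the two classes (Theorem 4.2).

We do not settle the regime in which the aggregator sees only the reports. There we extend the bounds of [CPT26] to the larger class and make their lower bound strict (Proposition 4.3), by a numerically negligible margin.

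| Setting | [CPT26] | This paper |
|---|---|---|
| Unknown states, known marginals | between $R^*$ and $0.022763^\dagger$ | exactly $R^*$ |
| Unknown states, reports only | between $31/1326$ and $0.025512^\dagger$ | strictly above $31/1326$; upper bound unchanged |
| State spaces covered | two states | arbitrary, with monotone cues |

*Table 1. Minimax regret with conditionally independent signals. Bounds marked $\dagger$ are numerical.*

### 1.2 Related Work

The closest work is [CPT26]. We use its model and its hard instance for known marginals, and the two state spaces in that instance motivate our rule. The constant $R^*$ first appears in [ABS18], which also writes the regret as a bilinear function of the two marginals. Guo et al. [GHH+25] compute a nearly optimal rule for the known state space $\{0,1\}$. Results for that state space give no upper bound in our setting: if both the states and the marginals are known, the regret is zero.

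De Oliveira, Ishii and Lin [DIL21] and Levy and Razin [LR22] study decision makers who understand each source but not the dependence between sources. Tang and Zhang [TZ26] also treat the outcome probabilities of the states as unknown, with the different aim of constructing a calibrated expert. For binary signals, Theorem 4.2 is essentially a case of a result of Allman et al. [ARSZ15, Proposition 2.2]: a nonnegative $2\times2\times2$ tensor has nonnegative rank at most two exactly when it is supermodular. We give a direct proof.

## 2 Preliminary

A state $\theta$ is drawn from $\Theta=\{a,b\}\subset[0,1]$, where $a\le b$, and the outcome is $\omega\sim\mathrm{Bern}(\theta)$. Let $\mu=\mathbb E[\theta]$ and $\bar\mu=1-\mu$.

**Information structure.** The experts receive signals $s_1,s_2$ that are independent given $\theta$. We call such structures CI. Expert $i$ reports $x_i=\mathbb E[\theta\mid s_i]$, whose distribution is $P_i$. The omniscient forecast is $z=\mathbb E[\theta\mid s_1,s_2]$.

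**Aggregation and loss.** A rule $f$ maps the two reports to $[0,1]$. Its relative loss is
$$\mathbb E[(f-\omega)^2-(z-\omega)^2]=\mathbb E[(f-z)^2],$$
where the equality follows by conditioning on the signals [ABS18, Lemma 1]. Its regret $\mathrm{Reg}[f]$ is the supremum of this loss over state spaces, priors and CI structures. With *known marginals*, $f$ may also depend on $(P_1,P_2)$.

**What the marginals reveal.** Both marginals have mean $\mu$. Let $[l,h]$ be the smallest interval containing both supports, so that $a\in[0,l]$ and $b\in[h,1]$. If $l=h$, then $z=\mu$ and the forecast $\mu$ has zero loss. We therefore assume $l<\mu<h$. Put
$$u=x_1-\mu,\qquad v=x_2-\mu,\qquad \alpha=\frac1{\mu-a},\qquad\beta=\frac1{b-\mu}.$$

**Lemma 2.1.** *The joint distribution of the reports has density $W=1+\alpha\beta uv$ with respect to $P_1\otimes P_2$, and*
$$W(z-\mu)=u+v+(\alpha-\beta)uv. \tag{1}$$
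*Equivalently,*
$$W(z-a)=\frac{(1+\alpha u)(1+\alpha v)}{\alpha},\qquad W(b-z)=\frac{(1-\beta u)(1-\beta v)}{\beta}. \tag{2}$$

*Proof.* State $b$ has probability $\beta/(\alpha+\beta)$. By Bayes' rule, the first signal has density $1+\alpha u$ in state $b$ and $1-\beta u$ in state $a$, relative to its unconditional distribution. The same holds for the second signal with $v$. The two states thus carry weights
$$\frac{\beta(1+\alpha u)(1+\alpha v)}{\alpha+\beta}\qquad\text{and}\qquad\frac{\alpha(1-\beta u)(1-\beta v)}{\alpha+\beta}.$$
These sum to $W$, and averaging $b$ and $a$ with them gives (1) and (2). ∎

Conversely, for any $a\in[0,l]$ and $b\in[h,1]$, these densities define a CI structure with marginals $P_1,P_2$. For fixed marginals, the relative loss is therefore
$$\mathcal L(f\mid\Theta)=\iint\Phi_\Theta\,dP_1\,dP_2,\qquad \Phi_\Theta=W_\Theta\,(f-z_\Theta)^2 .$$
Where $W_\Theta=0$, we take $z_\Theta$ to be any point of $[a,b]$.

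## 3 A Minimax Optimal Aggregation Strategy

### 3.1 A Two-Posterior Aggregation Function

Four state spaces are extreme among those consistent with the marginals:
$$A=\{0,h\},\qquad B=\{l,1\},\qquad O=\{0,1\},\qquad I=\{l,h\}.$$

**Definition 3.1 (Two-posterior aggregation function).** With $W_A,z_A,W_B,z_B$ given by Lemma 2.1, let
$$f^*(x_1,x_2)=\frac{\sqrt{W_A}\,z_A+\sqrt{W_B}\,z_B}{\sqrt{W_A}+\sqrt{W_B}} .$$
The denominator vanishes only at the impossible reports $\{x_1,x_2\}=\{0,1\}$, where we set $f^*=1/2$.

**Why these weights.** The square roots equalize $\Phi_A$ and $\Phi_B$ at every pair of reports. Writing $S=\sqrt{W_A}+\sqrt{W_B}$, we have
$$\Phi_A=\Phi_B=\frac{W_AW_B\,(z_B-z_A)^2}{S^2}. \tag{3}$$
Thus $f^*$ minimizes $\max\{\Phi_A,\Phi_B\}$ pointwise. We will see that guarding against these two state spaces is enough.

### 3.2 Establishing the Regret Bounds

**Theorem 3.2.** *With an unknown state space, CI signals and known marginals,*
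$$\inf_f\mathrm{Reg}[f]=\mathrm{Reg}[f^*]=\frac{5\sqrt5-11}{8}.$$

**Upper bound analysis.** The argument has three steps. Step 1 reduces the adversary's choice to the four state spaces above. Step 2 bounds the loss by one supremum for each quadrant of the $(u,v)$-plane, which removes the shape of the marginals from the problem. Step 3 estimates these suprema and adds them.

**Lemma 3.3 (Reduction to four state spaces).** *For any rule $f$ and fixed marginals, $\mathcal L(f\mid\Theta)$ is maximized at one of $A,B,O,I$.*

*Proof.* For $y\in[0,1]$, let
$$D_\Theta(y)=W_\Theta(z_\Theta-y)=u+v+(\alpha-\beta)uv-(1+\alpha\beta uv)(y-\mu).$$
Then $\Phi_\Theta=D_\Theta(f)^2/W_\Theta$, with $0/0=0$. The function $D^2/W$ is convex on $\{W>0\}\cup\{(0,0)\}$. Both $D$ and $W$ are affine in $\alpha$ for fixed $\beta$, and in $\beta$ for fixed $\alpha$. Hence $\mathcal L$ is separately convex on the rectangle of admissible $(\alpha,\beta)$, and is maximized at a corner. ∎

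From now on $f=f^*$. We use the notation
$$L=\mu-l,\quad H=h-\mu,\quad r_1=\frac L\mu,\quad r_2=\frac H{\bar\mu},\quad d_i=1-r_i,\quad\tau=\frac{uv}{LH}.$$
Then $LH=\mu\bar\mu r_1r_2$ and
$$W_A=1+r_1\tau,\qquad W_B=1+r_2\tau,\qquad W_I=1+\tau.$$
The reflection $x\mapsto1-x$ commutes with $f^*$. It exchanges $A$ with $B$, $r_1$ with $r_2$, and $\mu$ with $\bar\mu$.

All four losses vanish where $uv=0$. They also vanish where $W_AW_B=0$. For example, $W_B=0$ forces $h=1$, so that $B=I$ and $A=O$, and then $f^*=z_A$ unless $W_A=0$ too. We omit all these points below.

Write $z_I=l+(L+H)p$ and $\bar p=1-p$. By (2), we have $W_B(z_B-l)=W_I(z_I-l)$ and $W_A(h-z_A)=W_I(h-z_I)=(H-u)(H-v)/H$. Hence
$$z_B-z_I=(L+H)\frac{\tau p\,d_2}{W_B},\qquad z_I-z_A=(L+H)\frac{\tau\bar p\,d_1}{W_A},\qquad \bar pW_I=\frac{(H-u)(H-v)}{H(L+H)}. \tag{4}$$
When $u,v>0$, put $t=\sqrt{uv}/H\in(0,1]$. The last identity gives
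$$\bar pW_I\le\frac{H}{L+H}(1-t)^2. \tag{5}$$

**Lemma 3.4 (Quadrant bound).** *Let $m=LH/(L+H)$ and $J_\Theta=m^2\Phi_\Theta/|uv|$. The integral of $\Phi_\Theta$ over a quadrant is at most the supremum of $J_\Theta$ on that quadrant.*

*Proof.* On $[-L,H]$ we have $u_+\le H(u+L)/(L+H)$. Since $\mathbb E u=0$, it follows that $\mathbb Eu_-=\mathbb Eu_+\le m$, and likewise for $v$. So $|uv|$ integrates to at most $m^2$ over each quadrant under $P_1\otimes P_2$. ∎

Combining (3), (4) and Definition 3.1 yields
$$J_A=|uv|\,\frac{(p\,d_2W_A+\bar p\,d_1W_B)^2}{W_AW_BS^2},\qquad J_I=\frac{|uv|\,W_I}{S^2}\left(\frac{p\,d_2}{\sqrt{W_B}}-\frac{\bar p\,d_1}{\sqrt{W_A}}\right)^2. \tag{6}$$
The constant $R^*$ enters through the function
$$\chi(y)=\frac{y^2(1-y)}{1+y},\qquad y\in[0,1].$$
It increases up to $\varphi=(\sqrt5-1)/2$ and then decreases. Its maximum is $c:=4R^*=0.090169\ldots$

**Lemma 3.5 (The outer and inner state spaces).** *We have $\Phi_O\le\Phi_A$ pointwise, and $\mathcal L(f^*\mid I)\le R^*$.*

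*Proof.* For $y\in[0,1]$,
$$D_B(y)-D_O(y)=\Big(\frac1L-\frac1\mu\Big)\frac{uv(1-y)}{\bar\mu},\qquad D_A(y)-D_O(y)=-\Big(\frac1H-\frac1{\bar\mu}\Big)\frac{uv\,y}{\mu}.$$
So $D_O(y)$ lies between $D_A(y)$ and $D_B(y)$. Taking $y=z_O$ shows that $z_O$ lies between $z_A$ and $z_B$. Suppose it lies between $f^*$ and $z_B$; the other case is symmetric. Then $|z_O-f^*|\le|z_B-f^*|$. Since $D_A(f^*)$ and $D_B(f^*)$ have opposite signs, also $|D_O(f^*)|\le|D_B(f^*)|$. Multiplying gives $\Phi_O\le\Phi_B=\Phi_A$.

For the second claim, (6) gives $J_I\le\max\{J',J''\}$, where
$$J'=\frac{|uv|\,W_I\,\bar p^2d_1^2}{W_AS^2},\qquad J''=\frac{|uv|\,W_I\,p^2d_2^2}{W_BS^2}.$$

If $uv<0$, put $y=\sqrt{W_I/W_A}\in[0,1]$. Then $|\tau|d_1/W_A=1-y^2$ and $W_B\ge W_I$, so
$$J'\le LHd_1\chi(y)\le\mu\bar\mu\,r_1d_1c\le\mu\bar\mu R^*.$$
By reflection, the same bound holds for $J''$.

If $u,v>0$, all densities are at least $1$. By (5),
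$$J'\le \tfrac14H^2t^2(1-t)^4\le\tfrac{4}{729}\bar\mu^2<\bar\mu^2R^*.$$
For $J''$, put $y=W_B^{-1/2}$ and use $W_I=(W_B-d_2)/r_2$ and $S\ge1+\sqrt{W_B}$. With $n=y\sqrt{d_2}$,
$$J''\le\bar\mu^2r_2d_2^2\,\frac{(1-d_2y^2)y^2}{(1+y)^2}\le\frac{\bar\mu^2}{4}\,(1-d_2)d_2^{3/2}\cdot n(1-n^2)\le\frac{\bar\mu^2}4(0.186)(0.385)<\bar\mu^2R^*.$$
Here the two factors are maximized at $d_2=3/5$ and $n=1/\sqrt3$.

By reflection, $J_I\le\mu^2R^*$ when $u,v<0$. Lemma 3.4 now gives $\mathcal L(f^*\mid I)\le(\mu^2+2\mu\bar\mu+\bar\mu^2)R^*=R^*$. ∎

It remains to bound the common loss under $A$ and $B$. By reflection, assume $r_1\le r_2$. Assume also $d_1>0$, since otherwise $A=B$ and the loss is zero. Write
$$r_1=r-\varepsilon,\qquad r_2=r+\varepsilon,\qquad d=1-r,$$
so that $d_1=d+\varepsilon$ and $d_2=d-\varepsilon$. Let $\kappa_{--}$, $\kappa_{++}$ and $\kappa_{+-}$ be the suprema of $J_A$ over $\{u,v<0\}$, $\{u,v>0\}$ and $\{uv<0\}$. The next two lemmas are proved in Appendix A.

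**Lemma 3.6 (Quadrant estimates).**

1. *We have $2\kappa_{+-}\le\mu\bar\mu\,G$, where*
$$G=\begin{cases}\dfrac d2\,(r^2-\varepsilon^2)\Big(1-\dfrac{3\varepsilon^2}{4d^2}\Big)&\text{if }\varepsilon\le d/2,\\[2mm]0.058&\text{otherwise.}\end{cases}$$
2. *We have $\kappa_{--}\le\mu^2/64$ and $\kappa_{++}\le\bar\mu^2/64$.*
3. *If $\varepsilon\le\min\{r/3,d/2\}$, then*
$$4\kappa_{--}\le\frac{d_1^2}{(1+r)^2}\Big(L^2+\frac{LHr^2}{r-2\varepsilon}\Big),\qquad4\kappa_{++}\le\frac{d_2^2}{(1+r)^2}\Big(H^2+\frac{LHr^2}{r+2\varepsilon}\Big).$$

Call the marginals *balanced* if $r\ge0.45$ and $\varepsilon\le\min\{r/3,d/2\}$. In that case define
$$\xi_i=\frac{r_id_i}{1+r},\qquad T=4G+\frac{r^2(r^2-\varepsilon^2)}{(1+r)^2}\Big(\frac{d_1^2}{r-2\varepsilon}+\frac{d_2^2}{r+2\varepsilon}\Big).$$

**Lemma 3.7.** *For balanced marginals, $\xi_1^2+\xi_2^2+(\xi_1-\xi_2)^2+T\le4\chi(r)$.*

*Proof of the upper bound in Theorem 3.2.* By Lemmas 3.3–3.5, it suffices to show that
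$$\kappa:=\kappa_{--}+\kappa_{++}+2\kappa_{+-}\le R^*.$$

*Unbalanced marginals.* We first check that $G<0.0589<c-1/32$. This is immediate if $\varepsilon>d/2$. Otherwise one of the following holds.

- If $r<0.45$, then $G\le r^2d/2<0.056$.
- If $\varepsilon>r/3$ and $r\le1/2$, then $G\le\frac49r^2d\le\frac1{18}$.
- If $\varepsilon>r/3$ and $r>1/2$, then $\varepsilon/d>1/3$, and $\varepsilon\le d/2$ forces $r\le3/5$. So $G\le\frac49\cdot\frac{18}{125}\cdot\frac{11}{12}<0.0587$.

Parts 1 and 2 of Lemma 3.6 now give
$$\kappa\le\frac1{64}+\mu\bar\mu\Big(G-\frac1{32}\Big)\le\frac1{64}+\frac14\Big(c-\frac1{16}\Big)=R^*.$$

*Balanced marginals.* Parts 1 and 3 give $4\kappa\le\mu^2\xi_1^2+\bar\mu^2\xi_2^2+\mu\bar\mu T$. Since $\xi_i<1/5$, the number $\eta_i=\sqrt{c-\xi_i^2}$ exceeds $\xi_i$. Therefore
$$|\eta_1-\eta_2|=|\xi_1-\xi_2|\,\frac{\xi_1+\xi_2}{\eta_1+\eta_2}\le|\xi_1-\xi_2|.$$
Using $c=c(\mu+\bar\mu)^2$, the AM–GM inequality and Lemma 3.7, we obtain
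$$
\begin{aligned}
c-4\kappa&\ge\mu^2\eta_1^2+\bar\mu^2\eta_2^2+\mu\bar\mu(2c-T)\\
&\ge\mu\bar\mu\,(2\eta_1\eta_2+2c-T)\\
&=\mu\bar\mu\,\big(4c-\xi_1^2-\xi_2^2-(\eta_1-\eta_2)^2-T\big)\ \ge\ 0.
\end{aligned}
$$
Thus $\kappa\le c/4=R^*$. ∎

**Lower bound analysis.** The matching bound is due to [CPT26, Section 5.1]. We recall it in our notation.

*Proof of the lower bound in Theorem 3.2.* Let both marginals be uniform on $\{(1-\varphi)/2,(1+\varphi)/2\}$. Then $\mu=1/2$ and $r_1=r_2=\varphi$, so $W_A=W_B=1+\varphi\tau$. Under $P_1\otimes P_2$, the variable $\tau$ is uniform on $\{-1,1\}$. For any rule, (4) gives
$$\frac{\Phi_A+\Phi_B}2\ge\frac{W_A(z_B-z_A)^2}4=\frac{\varphi^2(1-\varphi)^2}{4(1+\varphi\tau)}.$$
The right side has mean $\chi(\varphi)/4=R^*$. So the rule loses at least $R^*$ under $A$ or under $B$. ∎

## 4 Larger State Spaces and Unknown Marginals

### 4.1 Arbitrary State Spaces

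We now let $\theta$ have any distribution on $[0,1]$.

**Definition 4.1 (Monotone cues).** A CI structure has *monotone cues* if the signal of expert $i$ in state $\theta$ has distribution
$$(1-q_i(\theta))\,\nu_i^0+q_i(\theta)\,\nu_i^1,$$
where $q_i:[0,1]\to[0,1]$ is nondecreasing and $\nu_i^0,\nu_i^1$ are arbitrary distributions.

For example, each expert may see a noisy record of whether a continuous risk exceeds a threshold, with different thresholds for the two experts. Every two-state CI structure has monotone cues: take $q_i(\theta)=\mathbf 1\{\theta\ge b\}$.

**Theorem 4.2.** *For every structure with monotone cues, there is a two-state CI structure with the same joint distribution of $(x_1,x_2,z)$. Consequently every rule, with or without known marginals, has the same regret on the two classes.*

In particular, Theorem 3.2 holds on the larger class. So does the numerical bound $0.025512$ of [CPT26] for their log-odds rule, which uses only the reports.

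*Proof.* The case $\mu\in\{0,1\}$ is trivial. If some $q_i(\theta)$ is almost surely constant, expert $i$ reports $\mu$ and $z$ equals the other report. By Lemma 2.1, the state space $\{0,1\}$ reproduces this.

Otherwise, let
$$g_i=\frac{q_i(\theta)-\mathbb E q_i(\theta)}{\operatorname{Cov}(\theta,q_i(\theta))}.$$
Each $g_i$ is nondecreasing in $\theta$, with $\mathbb Eg_i=0$ and $\mathbb E[\theta g_i]=1$. Relative to its unconditional distribution, the first signal has a density of the form $1+\gamma(s_1)g_1$ in state $\theta$. Computing the posterior mean shows that $\gamma(s_1)=u$. Likewise, the second signal has density $1+vg_2$.

Put $C=\mathbb E[g_1g_2]$ and $M=\mathbb E[(\theta-\mu)g_1g_2]$. Multiplying the two densities and averaging over $\theta$ gives
$$W=1+Cuv,\qquad W(z-\mu)=u+v+Muv.$$
By Chebyshev's association inequality, two nondecreasing functions of one random variable have nonnegative covariance, and it is positive if neither is constant. So $C>0$, and there are $\alpha,\beta>0$ with $\alpha\beta=C$ and $\alpha-\beta=M$. The formulas above now agree with Lemma 2.1 for $a=\mu-1/\alpha$ and $b=\mu+1/\beta$.

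It remains to check that this state space is admissible. Let
$$Q(y)=1+My-Cy^2=(1+\alpha y)(1-\beta y).$$
Direct computation gives
$$\operatorname{Cov}(\theta,g_2\mid s_1)=Q(u),\qquad\operatorname{Cov}(\theta,g_1\mid s_2)=Q(v),$$
$$\operatorname{Cov}(g_1,g_2\mid\omega=1)=-\frac{Q(-\mu)}{\mu^2},\qquad\operatorname{Cov}(g_1,g_2\mid\omega=0)=-\frac{Q(\bar\mu)}{\bar\mu^2}.$$
All four covariances are nonnegative by the same inequality. The first two place every report in $[a,b]$. The last two give $a\ge0$ and $b\le1$. The converse of Lemma 2.1 completes the proof. ∎

### 4.2 Aggregating from the Reports Alone

Lemma 3.3 applies to every rule. It therefore reduces the seven-parameter search in [CPT26] to four families with five parameters each. We have not turned this reduction into a better upper bound. For the lower bound, perturbing the instance of [CPT26, Section 3.2] gives the following.

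**Proposition 4.3.** *If the rule may depend only on the reports, the minimax regret is strictly greater than $31/1326$.*

*Proof.* Fix $q\in(0,1)$. Take $\Theta=\{1/6,1\}$ and give the low state probability $1/(1+4q)$. Each expert receives a high signal with probability $q$ in the low state and with probability $1$ in the high state. The reports are then $1/6$ and $5/6$.

Up to the factor $1/(1+4q)$, two low reports have probability $(1-q)^2$, unequal reports have probability $2q(1-q)$, and two high reports have probability $q(q+4)$. In the first two cases $z=1/6$. In the third, $1-z=5q/(6(q+4))$.

Mix this structure equally with its reflection. The best response forecasts the conditional mean of $z$ given the reports, and its loss is
$$\Lambda(q)=\frac{4}{9(1+4q)}\left[\frac{q(1-q)}2+\frac{q(1-q)^4}{(q+4)(1+2q+2q^2)}\right].$$
Every rule has regret at least $\Lambda(q)$. Finally, $\Lambda(1/4)=31/1326$ and $\Lambda'(1/4)=47/663^2>0$. ∎

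## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.6

We have $d_1W_B-d_2W_A=2\varepsilon W_I\ge0$. So (6) implies, in every quadrant,
$$J_A\le\frac{|uv|\,d_1^2\,W_B}{W_AS^2}. \tag{7}$$

**Reports on opposite sides of $\mu$.** If $\varepsilon=0$, then (7) gives $J_A\le LHd/4$, as claimed. Let $\varepsilon>0$, and put $y_0=\sqrt{d_2/d_1}$ and $y=\sqrt{W_B/W_A}\in[y_0,1]$. Since $|\tau|/W_A=(1-y^2)/(d_1-d_2)$, inequality (7) becomes
$$\frac{J_A}{LH}\le\frac{d_1\chi(y)}{1-y_0^2}\le K:=\frac{d_1\,\chi(\max\{y_0,\varphi\})}{1-y_0^2}.$$
We must show that $2r_1r_2K\le G$. Let $e=\varepsilon/d$, so that $y_0^2=(1-e)/(1+e)$.

- If $e\le1/\sqrt5$, then $y_0\ge\varphi$ and $K=dn^2/(2+2n)$, where $n=\sqrt{1-e^2}$. The claim $K\le\frac d4(1-\frac34e^2)$ is equivalent to $(1-n)^2(1+3n)\ge0$.
- If $1/\sqrt5\le e\le1/2$, then $K=dc(1+e)^2/(2e)$. The claim reads $2c(1+e)^2/e+\frac34e^2\le1$, and its left side is convex in $e$. It holds at $1/\sqrt5$ by the previous case, and at $1/2$ because $9c+\frac3{16}<0.9991$.
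- If $e>1/2$, then $y_0^2<1/3<\varphi^2$. The ratio $r_2/(1-y_0^2)=(1-d_1y_0^2)/(1-y_0^2)$ is nondecreasing in $y_0^2$. Hence $2r_1r_2K\le c\,d_1(1-d_1)(3-d_1)<0.64c<0.058$, since the cubic is maximized at $d_1=(4-\sqrt7)/3$.

This proves part 1. For the remaining quadrants we use $S^2\ge4\sqrt{W_AW_B}$ and the following consequence of Cauchy–Schwarz:
$$\frac{\tau}{1+k\tau}\le\frac{\tau+r^2/k}{(1+r)^2}\qquad(\tau,k>0). \tag{8}$$

**Both reports below $\mu$.** Here $uv\le L^2$, and (7) gives
$$4J_A\le uv\,d_1^2\sqrt{W_B/W_A^3}.$$
Since $W_A^3\ge1+3r_1\tau\ge\min\{1,3r_1\}W_B$, we get
$$4J_A\le\frac{\mu^2r_1^2d_1^2}{\sqrt{\min\{1,3r_1\}}}\le\frac{\mu^2}{16}.$$
For $r_1\le1/3$, the last step holds because $r_1^{3/2}(1-r_1)^2/\sqrt3$ increases on that range to $4/81$. This proves part 2 for $\kappa_{--}$.

If $\varepsilon\le r/3$, then AM–GM gives $W_B\,(1+(r-2\varepsilon)\tau)^2\le W_A^3$. Thus
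$$4J_A\le \frac{LHd_1^2\,\tau}{1+(r-2\varepsilon)\tau}.$$
Applying (8) and $LH\tau\le L^2$ proves part 3 for $\kappa_{--}$.

**Both reports above $\mu$.** Put $\rho=H/L$, so that $\tau=\rho t^2$, and put $j=\bar pW_I/W_A$. By (5), $j\le(1-t)^2\rho/(1+\rho)$. Moreover,
$$p\,d_2W_A+\bar p\,d_1W_B=(d_2+2\varepsilon j)W_A.$$
AM–GM gives $W_A\,(1+(r+2\varepsilon)\tau)^2\le W_B^3$, so (6) yields
$$4J_A\le uv\,(d_2+2\varepsilon j)^2\sqrt{W_A/W_B^3}\le\frac{uv\,(d_2+2\varepsilon j)^2}{1+(r+2\varepsilon)\tau}. \tag{9}$$
Dropping the denominator and using $r_2d_2\le1/4$ and $2\varepsilon r_2\le1$, we get
$$2\sqrt{J_A}\le\bar\mu\big(t\,r_2d_2+t(1-t)^2\big)\le\bar\mu\Big(\frac t4+\frac{1-t}4\Big)=\frac{\bar\mu}4 .$$
This proves part 2 for $\kappa_{++}$.

Now let $\varepsilon\le d/2$, which means $\varepsilon\le d_2$. Then $(d_2+2\varepsilon j)^2\le d_2^2(1+4j(1+j))$. By (8) and (9),
$$\frac{4J_A}{LHd_2^2}\le\frac{\rho t^2+r^2/(r+2\varepsilon)}{(1+r)^2}+\frac{4\rho t^2j(1+j)}{1+r\rho t^2}. \tag{10}$$
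By Cauchy–Schwarz, and since $r,t\le1$,
$$(1+1/\rho)(1+r\rho t^2)\ge(1+rt)^2\ge\tfrac14(1+r)^2(1+t)^2 .$$
So the last term of (10) is at most
$$\frac{\rho(1-t^2)}{(1+r)^2}\cdot\frac{16t^2(1-t)\big(1+(1-t)^2\big)}{(1+t)^3}.$$
The second factor is less than $1$. For $t\le1/5$, it is at most $32t^2/(1+t)^2\le32/36$. For $t\ge1/5$, AM–GM gives $t^2(1-t)\le(1+t)^3/27$, so it is at most $\frac{16}{27}\cdot\frac{41}{25}<1$.

The right side of (10) is therefore at most $\big(\rho+r^2/(r+2\varepsilon)\big)/(1+r)^2$. Since $LH\rho=H^2$, this proves part 3 for $\kappa_{++}$. ∎

### A.2 Proof of Lemma 3.7

Note that $r_1d_1$ and $r_2d_2$ equal $rd-\varepsilon^2\pm\varepsilon(r-d)$. After multiplication by $(1+r)^2$, the left side of the lemma is $E_1+E_2+E_3$, where
$$
\begin{aligned}
E_1&=2(rd-\varepsilon^2)^2+6\varepsilon^2(r-d)^2,\\
E_2&=(1+r)^2(r^2-\varepsilon^2)\Big(2d-\frac{3\varepsilon^2}{2d}\Big),\\
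E_3&=r^2\,\frac{r^2-\varepsilon^2}{r^2-4\varepsilon^2}\,\big(2rd^2+(2r+8d)\varepsilon^2\big).
\end{aligned}
$$
Since $\varepsilon^2\le rd/6$ and $(r-d)^2=1-4rd$,
$$E_1\le2r^2d^2+\big(6-\tfrac{83}3rd\big)\varepsilon^2.$$
Since $r^2-\varepsilon^2\ge\frac89r^2$ and $2d+\frac{4r^2}{3d}\ge2r\sqrt{8/3}\ge3.2r$,
$$E_2\le(1+r)^2\big(2r^2d-3.2\,r\varepsilon^2\big).$$
Since $\frac{r^2-\varepsilon^2}{r^2-4\varepsilon^2}\le1+\frac{27\varepsilon^2}{5r^2}\le\frac85$,
$$E_3\le2r^3d^2+\big(10.8\,rd^2+12.8\,r^2d+3.2\,r^3\big)\varepsilon^2\le2r^3d^2+\big(12.8\,rd+3.2\,r^3\big)\varepsilon^2 .$$
The terms without $\varepsilon$ sum to $4r^2d(1+r)=4(1+r)^2\chi(r)$. The coefficient of $\varepsilon^2$ is at most
$$6-14.8\,rd-3.2\,r-6.4\,r^2=6-18r+8.4\,r^2 .$$
This convex quadratic is negative at $r=0.45$ and at $r=1$, and hence between them. ∎
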